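# Smoothness thresholds for sums and series of quasiconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The calculus of quasiconvex functions with generator covers suprema and non-decreasing compositions, but not sums. We ask which functions on a cube in $\mathbb R^n$, $n\ge2$, are sums of quasiconvex functions. We show that a bounded quasiconvex function has two derivatives, in a local $L^1$ Besov sense, at frequencies away from the directions of its generator. We deduce that all $C^{1,\omega}$ functions are finite sums of quasiconvex functions if and only if $\omega(t)=O(t)$. For series with summable supremum norms, the same criterion holds when $n\ge5$, and the critical Hölder exponent is still $2$ when $n=4$. It lies in $[4/3,3/2]$ when $n=2$ and in $[5/3,2]$ when $n=3$. For periodic fractional Gaussian fields, the critical regularity for such a series is $\min\{2,(n+3)/4\}$ in every dimension $n\ge2$.

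*Keywords:* quasiconvex function, generator, sum of quasiconvex functions, Koksma–Hlawka inequality

## 1. Introduction

In convex analysis, the linear span of the convex functions is a standard object [6]. On a cube it contains every function with a Lipschitz gradient. By Alexandrov's theorem its members are twice differentiable almost everywhere, so two derivatives is the natural threshold.

In quasiconvex analysis, affine minorants are replaced by generators, that is, by families of non-decreasing functions of linear forms [13]. Suzuki and Kuroiwa [16] used them to obtain a chain rule, a mean-value theorem and a supremum rule. Addition is missing from this calculus because it destroys quasiconvexity, and one may ask how large a class it produces. Alexandrov's obstruction no longer applies. Indeed, on an interval every function of bounded variation is a sum of two quasiconvex functions.

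Much of the work on sums asks when they remain quasiconvex [3, 9]. The closest representation results that we know come from numerical integration. Harman [5] and Pausinger and Svane [12] studied combinations of indicators of convex sets, and [12] shows that $C^2$ functions have finite variation in this sense. In the plane, a necessary Hölder exponent $4/3$ can be read off from Beck's point sets [1]. We know of no earlier sharp threshold for $n\ge2$.

We prove the following for functions on a cube in $\mathbb R^n$, $n\ge 2$.

- For finite sums, a Lipschitz gradient is sufficient, and no weaker modulus of continuity is. This remains true if differences, products and discontinuous summands are allowed.
- For series with summable supremum norms, the critical Hölder exponent is $2$ when $n\ge4$. For $n=2,3$ we obtain bounds, but we do not determine it.
- For periodic fractional Gaussian fields, the critical regularity for series is $\min\{2,(n+3)/4\}$. Above it, the series can be taken absolutely convergent in $C^1$.

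Section 2 fixes the notation. Section 3 contains the regularity theorem for generators, and Section 4 applies it to finite sums. Sections 5 and 6 give sufficient and necessary conditions for series, and Section 7 treats random functions.

## 2. Preliminaries

Let $n\ge2$, $d=n-1$ and $\Omega=[0,1]^n$. We write $A\lesssim B$ if $A\le cB$ with $c$ independent of the scales and of the convex set under consideration. We use $\hat g(\xi)=\int g(x)e^{-i\langle\xi,x\rangle}dx$.

A real function $q$ on a convex set is quasiconvex if its sublevel sets $\{q\le t\}$ are convex. It is then Lebesgue measurable. A family $\{(k_i,w_i)\}$, with $k_i$ lsc and non-decreasing and $w_i\in\mathbb R^n$, is a generator of $q$ if $q=\sup_i k_i(\langle w_i,\cdot\rangle)$.

A modulus is a continuous, concave, increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies
$$\omega(1/R)\min\{1,Rt\}\le\omega(t).\tag{1}$$
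Let $C^{1,\omega}$ be the Banach space of bounded functions on $\mathbb R^n$ whose gradient is bounded and has modulus of continuity $O(\omega)$. We write $C^s$ when $\omega(t)=t^{s-1}$ with $1<s<2$, and $C^{1,1}$ when $\omega(t)=t$.

**Definition 1.** We write $f\in\mathcal S$ if $f=\sum_j c_jq_j$ almost everywhere on $\Omega$, where the $q_j$ are quasiconvex, $|q_j|\le1$ and $\sum_j|c_j|<\infty$. We write $f\in\mathcal S^1$ if $f=\sum_jq_j$ on $\Omega$, where the $q_j\in C^1(\Omega)$ are quasiconvex and $\sum_j\|q_j\|_{C^1}<\infty$.

Thus $\mathcal S^1\subset\mathcal S$. Our positive results on series concern $\mathcal S^1$, and our negative ones concern $\mathcal S$.

For a finite complex measure or an integrable function $\mu$ on $\Omega$, put
$$\operatorname{disc}(\mu)=\sup\{|\mu(C)| : C\subset\Omega\text{ convex and Borel}\}.$$
If $|q|\le1$, then $q=1-\int_{-1}^1 1_{\{q\le t\}}dt$. So a quasiconvex $q$ with $|q|\le 1$ satisfies $|\int qh|\le3\operatorname{disc}(h)$, and the same holds for measures if $q$ is continuous. Hence each $f\in\mathcal S$ has a constant $c_f$ such that
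$$\Big|\int_\Omega fh\Big|\le c_f\operatorname{disc}(h)\qquad(h\in L^1(\Omega)).\tag{2}$$

For a convex body $C$, let $\sigma$ be the surface measure and $\nu$ the outer unit normal, which is unique $\sigma$-almost everywhere. If $\partial C$ is smooth, $H$ is the sum of its principal curvatures. We use three facts from [15].

1. For bodies in a fixed ball, $\sigma(\partial C)$ and $\int H\,d\sigma$ are uniformly bounded.
2. Every convex body is a Hausdorff limit of smooth bodies of positive curvature.
3. For continuous $g$, the integral $\int_{\partial C}g(y,\nu(y))\,d\sigma$ is continuous in $C$.

The following elementary result is the starting point.

**Theorem 1.** *Every $f\in C^{1,1}$ is, on $\Omega$, a sum of $n+1$ quasiconvex $C^1$ functions whose $C^1$ norms are $\lesssim\|f\|_{C^{1,1}}$. A function with a strict interior local maximum is not a sum of $n$ continuous quasiconvex functions.*

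*Proof.* Let $A$ be the Lipschitz constant of $\nabla f$. Then
$$f=\Big(f+A|x|^2-3A\sum_ix_i\Big)+\sum_iA(3x_i-x_i^2).$$
The first term is convex, and each other term is a non-decreasing function of one coordinate on $\Omega$.

Now let $q_1,\dots,q_n$ be continuous and quasiconvex, and let $x_0$ be an interior point. Separating $x_0$ from $\{q_i<q_i(x_0)\}$ gives $w_i$ such that $\langle w_i,x-x_0\rangle\ge0$ implies $q_i(x)\ge q_i(x_0)$ near $x_0$. Choose $v\ne0$ orthogonal to $w_1,\dots,w_{n-1}$ with $\langle w_n,v\rangle\ge0$. Then $\sum q_i(x_0+tv)\ge\sum q_i(x_0)$ for small $t>0$. ∎

## 3. Regularity of the supremum of quasiaffine functions

The Fourier transform of a bounded function $k(\langle w,\cdot\rangle)$ is supported on the line $\mathbb Rw$. Taking suprema creates new frequencies. In this section, we show that it does so only at second order, however irregular the generator is.

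**Definition 2.** Let $B$ be an open ball and let $\Gamma\subset S^{n-1}$ be closed and nonempty. A quasiconvex function on $B$ *has directions in $\Gamma$* if, whenever one of its sublevel sets has a unique outer unit normal at a boundary point in $B$, that normal lies in $\Gamma$.

This holds if there is a generator with all $w_i\in\Gamma$. Indeed, each point of $B$ outside a sublevel set is separated from it by some $w_i$. Passing to a limit gives a normal in $\Gamma$ at each boundary point in $B$.

We integrate by parts on the boundary, as is usual for Fourier transforms of convex bodies [7].

**Lemma 1.** *Let $C$ be a smooth convex body, and let $V:\mathbb R^n\times S^{n-1}\to\mathbb C^n$ be smooth with $\langle V(y,u),u\rangle=0$. Then*
$$\Big|\int_{\partial C}(\operatorname{div}_yV)(y,\nu(y))\,d\sigma\Big|\le\int_{\partial C}|\nabla_uV(y,\nu(y))|\,H\,d\sigma .$$

*Proof.* The field $V(y,\nu(y))$ is tangent to $\partial C$, so its surface divergence has integral zero. In principal directions $e_i$ with curvatures $\kappa_i\ge0$, this divergence is
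$$\sum_i\langle(\nabla_yV)e_i,e_i\rangle+\sum_i\kappa_i\langle(\nabla_uV)e_i,e_i\rangle .$$
The first sum equals $\operatorname{div}_yV$, since $\langle(\nabla_yV)u,u\rangle=0$. ∎

For a function $\psi$ on $\mathbb R^n$, put $\psi_R=R^n\psi(R\,\cdot)$.

**Theorem 2.** *Let $q_1,\dots,q_m$ be bounded quasiconvex functions on an open ball $B$ with directions in $\Gamma$. Let $f=\Phi(q_1,\dots,q_m)$ with $\Phi\in C^\infty(\mathbb R^m)$. If $\chi\in C_c^\infty(B)$ and $\hat\psi\in C_c^\infty(\mathbb R^n\setminus\mathbb R\Gamma)$, then*
$$\|\psi_R*(\chi f)\|_{L^1}\lesssim R^{-2}\qquad(R\ge1).$$

*Proof.* We may assume that $\Phi$ has compact support. Then
$$f=(-1)^m\int_{\mathbb R^m}1_{C_t}\,\partial_1\cdots\partial_m\Phi(t)\,dt,\qquad C_t=\bigcap_i\{q_i\le t_i\}.$$
It therefore suffices to prove a uniform estimate for $f=1_C$, where $C=C_t$ has nonempty interior. Each point of $\partial C\cap B$ is a boundary point of some $\{q_i\le t_i\}$, whose normals there are also normals of $C$. Hence $\nu\in\Gamma$ almost everywhere on $\partial C\cap B$.

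Write $\psi=\sum_l\partial_l\psi^l$, where $\hat\psi^l=-i\xi_l|\xi|^{-2}\hat\psi$. Then
$$\psi_R*(\chi1_C)=R^{-1}\sum_l\big[\psi^l_R*(1_C\partial_l\chi)-\psi^l_R*(\chi\nu_l\sigma)\big].$$
The functions $1_C\partial_l\chi$ have uniformly bounded variation. Repeating the same step shows that the first convolution is $O(R^{-1})$ in $L^1$.

For the second, choose $\eta\in C^\infty(S^{n-1})$ equal to $1$ on $\Gamma$ and to $0$ near $\{\pm\xi/|\xi|:\xi\in\operatorname{supp}\hat\psi\}$. Let $P_u$ be the orthogonal projection onto $u^\perp$, and define
$$\hat\Psi(\xi,u)=-i\,\eta(u)u_l\,\hat\psi^l(\xi)\,\frac{P_u\xi}{|P_u\xi|^2}.$$
Then $\Psi(\cdot,u)$ is a Schwartz vector field that depends smoothly on $u$. It is orthogonal to $u$ and has divergence $\eta(u)u_l\psi^l$. For fixed $x$, put $V(y,u)=-R^{-1}\chi(y)\Psi_R(x-y,u)$, so that
$$\operatorname{div}_yV=\chi(y)\eta(u)u_l\psi^l_R(x-y)-R^{-1}\langle\nabla\chi(y),\Psi_R(x-y,u)\rangle .$$
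Apply Lemma 1 and integrate in $x$. For every smooth convex body in a fixed ball, we obtain
$$\|\psi^l_R*(\chi\eta(\nu)\nu_l\sigma)\|_{L^1}\lesssim R^{-1}\int(1+H)\,d\sigma\lesssim R^{-1}.$$
By approximation and Fatou's lemma, this bound holds without smoothness. For our set $C$, we have $\eta(\nu)=1$ almost everywhere on $\partial C\cap\operatorname{supp}\chi$. ∎

Debreu and Koopmans [3] showed that quasiconvexity of a sum in separate variables forces regularity of its nonconstant terms. Theorem 2 gives a local result of this kind without separation of variables.

**Corollary 1.** *Let $q_1,\dots,q_m$ and $q_0=q_1+\dots+q_m$ be bounded and quasiconvex on an open ball $B$. Assume that $q_i$ has directions in $\Gamma_i$, and that $\Gamma_i\cap(\pm\Gamma_j)=\emptyset$ for $0\le i<j\le m$. Then every $q_i$ belongs to $W^{s,1}_{\rm loc}(B)$ for all $s<2$.*

*Proof.* Fix $i$, $\chi\in C_c^\infty(B)$ and $\hat\psi\in C_c^\infty(\mathbb R^n\setminus\{0\})$. Split $\hat\psi$ into a part supported off $\mathbb R\Gamma_i$ and a part supported off $\bigcup_{j\ne i}\mathbb R\Gamma_j$. For the first part, apply Theorem 2 to $q_i$. For the second, write $q_i$ as a linear combination of the other functions and apply Theorem 2 to them. Thus $\|\psi_R*(\chi q_i)\|_{L^1}\lesssim R^{-2}$, which gives $\chi q_i\in B^2_{1,\infty}\subset W^{s,1}$. ∎

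The example $q_1=\max\{x_1,2x_1\}$, $q_2=x_2$ shows that $s=2$ cannot be included.

## 4. Finite sums

In this section, we show that the smoothness in Theorem 1 is optimal. The summands are arbitrary, so we first localize their directions.

**Lemma 2.** *Let $q$ be a real quasiconvex function on an open ball, and let $\varepsilon>0$. On some smaller ball, $q$ is bounded and has directions in a spherical cap of radius $\varepsilon$.*

*Proof.* Some sublevel set has positive measure, and hence contains an open ball. A convex set dense in this ball contains it, so the sets $\{q\le-j\}$ cannot all be dense there. Thus $q$ is bounded on a ball $B_1$, to which we restrict it.

If no sublevel set with nonempty interior has a boundary point in $B_1$, the condition on directions is vacuous. Otherwise, let $C$ be such a set. Choose $a\in\operatorname{int}C$ with a nearest boundary point $b$ in $B_1$, and put $r=|b-a|$. Take a ball $B\subset B_1\setminus\operatorname{cl}C$ all of whose points are within $\delta$ of $b$.

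Since sublevel sets are nested, any of them that meets $B$ contains $C$. An outer unit normal $u$ to it at $y\in B$ therefore satisfies $\langle u,a+ru-y\rangle\le0$. Hence $\langle u,(b-a)/r\rangle\ge1-\delta/r$, and it suffices to take $\delta$ small. ∎

**Theorem 3.** *Let $n\ge2$ and let $\omega$ be a modulus. Every $f\in C^{1,\omega}$ is a finite sum of quasiconvex functions on $\Omega$ if and only if $\omega(t)=O(t)$ as $t\to0$.*

*If this condition fails, there is $f\in C^{1,\omega}$ that does not agree almost everywhere, on any ball, with any function $\Phi(q_1,\dots,q_m)$, where $m$ is finite, $\Phi\in C^\infty(\mathbb R^m)$, and the $q_i$ are real quasiconvex functions on that ball.*

*Proof.* Sufficiency is Theorem 1. If the condition fails, concavity gives $\omega(t)/t\to\infty$. Let $(\xi_j)$ be dense in $S^{n-1}$, and put
$$f(x)=\sum_ja_j\cos(R_j\langle\xi_j,x\rangle),\qquad a_j=2^{-j}\,\frac{\omega(1/R_j)}{R_j}.$$
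Here $R_1\ge1$, and $R_j\ge2R_{j-1}$ grows so fast that $a_jR_j^2\to\infty$. By (1), $f\in C^{1,\omega}$.

Suppose that $f=\Phi(q_1,\dots,q_m)$ almost everywhere on a ball. Apply Lemma 2 successively to $q_1,\dots,q_m$, with small caps. We obtain a ball $B$ on which all $q_i$ are bounded and have directions in a closed set $\Gamma$ with $\mathbb R\Gamma\ne\mathbb R^n$. Take $\chi\in C_c^\infty(B)$ with $\int\chi=1$. By Theorem 2,
$$|\widehat{\chi f}(R\xi)|\lesssim R^{-2}$$
uniformly for $\xi$ in some nonempty open subset of $S^{n-1}$. That subset contains infinitely many $\xi_j$.

On the other hand, every frequency of $f$ other than $R_j\xi_j$ is at distance at least $R_j/2$ from it. Since $\hat\chi$ decays rapidly, $\widehat{\chi f}(R_j\xi_j)=a_j/2+O(R_j^{-3})$. This contradicts $a_jR_j^2\to\infty$. ∎

## 5. Sufficient condition for a series

The proof of Theorem 3 works because finitely many summands occupy few directions. A series can occupy all of them. In this section, we distribute the oscillations of a function among many families of curved level sets.

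Write $x=(x',y)\in\mathbb R^d\times\mathbb R$. For $a$ in a bounded subset of $\mathbb R^d$, put
$$\varphi_a(x)=y+\tfrac12|x'-a|^2,\qquad X_i=\partial_i-(x_i-a_i)\partial_y\quad(1\le i\le d).$$

**Lemma 3.** *Let $R\ge1$ and $A>0$. Let $g$ be smooth, with $|X^\alpha\partial_y^bg|\le AR^{b+|\alpha|/2}$ on $\Omega$ whenever $|\alpha|+b\le2$. Then, for some $K\lesssim AR$, the function $q=K\varphi_a+g$ is quasiconvex on $\Omega$ and $\|q\|_{C^1}\lesssim AR$.*

*Proof.* In the coordinates $(z,t)=(x',\varphi_a(x))$ we have $X_i=\partial_{z_i}$, $\partial_y=\partial_t$ and $q=Kt+G(z,t)$. Take $K=MAR$, where $M$ is a large constant.

Along a line with velocity $(v',v_y)\neq0$, we have $\dot z=v'$ and $\ddot t=|v'|^2$. Suppose that
$$\dot q=(K+G_t)\dot t+\langle G_z,v'\rangle=0.$$
For large $M$, this gives $|\dot t|\le R^{-1/2}|v'|$, and in particular $v'\ne0$. Consequently
$$\ddot q=(K+G_t)|v'|^2+G_{zz}(v',v')+2\dot t\langle G_{zt},v'\rangle+G_{tt}\dot t^2\ge(M-c)AR|v'|^2>0,$$
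where $c$ depends only on $n$. Thus $q$ has no interior maximum on any segment, so it is quasiconvex. The norm bound follows from the assumptions on $g$. ∎

We use the second dyadic decomposition familiar from Fourier integral operators [14]. Let $R$ run over $1,2,4,\dots$. Fix real even functions $\rho_0,\dots,\rho_n\in C_c^\infty(\mathbb R^n)$, with $\rho_l$ vanishing near $\{\xi_l=0\}$ for $l\ge1$, such that
$$\rho_0(\xi)+\sum_R\sum_{l=1}^n\rho_l(\xi/R)=1 .$$
Fix a real $\beta\in C_c^\infty(\mathbb R^d)$ with $\sum_{\theta\in\mathbb Z^d}\beta(\cdot-\theta)=1$. Let $\xi^{(l)}$ denote $\xi$ with its $l$th coordinate removed. Define $f_{R,l,\theta}$ by applying to $f$ the Fourier multiplier
$$\rho_l(\xi/R)\,\beta\big(\sqrt R\,\xi^{(l)}/\xi_l-\theta\big).\tag{3}$$
Only indices $|\theta|\lesssim\sqrt R$ occur. Put $A_R(f)=\max_{l,\theta}\|f_{R,l,\theta}\|_\infty$.

**Theorem 4.** *If $f$ is bounded and continuous on $\mathbb R^n$ and $\sum_RR^{(n+1)/2}A_R(f)<\infty$, then $f\in\mathcal S^1$. In particular, $C^s\subset\mathcal S^1$ for $n=2$ and $s>3/2$.*

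*Proof.* The low-frequency part of $f$ is smooth, so Theorem 1 applies to it. The remaining pieces form a uniformly convergent series.

Fix $R$ and, by symmetry, take $l=n$. Write $r=R^{-1/2}$ and $f_\theta=f_{R,n,\theta}$. On the spectrum of $f_\theta$ we have $|\xi_n|\lesssim R$ and $|\xi_i-r\theta_i\xi_n|\lesssim\sqrt R$. With $Y_i=\partial_i-r\theta_i\partial_y$, Bernstein's inequality gives
$$\|Y^\alpha\partial_y^bf_\theta\|_\infty\lesssim A_R(f)R^{b+|\alpha|/2}.$$
Regroup the pieces as
$$\sum_\theta f_\theta=\sum_{j\in\mathbb Z^d}g_j,\qquad g_j(x)=\sum_\theta\beta(x'/r-j-\theta)f_\theta(x).$$
On $\Omega$ only $|j|\lesssim\sqrt R$ occur, and at each point $g_j$ has boundedly many nonzero terms.

Take $a=rj$. On the support of the term indexed by $\theta$,
$$X_i=Y_i-(x_i-a_i-r\theta_i)\partial_y .$$
The coefficient of $\partial_y$ here is $O(r)$ and has bounded gradient. Each derivative of the cutoff costs $O(\sqrt R)$. Hence $g_j$ satisfies Lemma 3 with $A\lesssim A_R(f)$.

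Write $g_j=(K\varphi_a+g_j)-K\varphi_a$ and split the last term as in Theorem 1. This expresses $g_j$ as a sum of $n+2$ quasiconvex functions with $C^1$ norms $\lesssim RA_R(f)$. There are $O(R^{d/2})$ indices $j$, so the norms at scale $R$ add up to $O(R^{(n+1)/2}A_R(f))$. This proves the first assertion.

For the second, substitute $\xi_l=R\tau$ and $\xi^{(l)}=\sqrt R(\theta\tau+\zeta)$. This linear change of variables turns the multipliers (3) into a bounded family in $C_c^\infty$, so their kernels are uniformly bounded in $L^1$. They are supported where $|\xi|\asymp R$. Thus $A_R(f)\lesssim R^{-s}$ for $f\in C^s$. ∎

**Remark 1.** The exponent $(n+1)/2$ also appears when Radon inversion is used to write functions as integrals of indicators of half-spaces [10]. Theorem 4 gives absolute convergence in $C^1$. It also applies to rougher functions whose frequencies are spread over many directions, as in Section 7.

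**Remark 2.** The summands above have generators satisfying the compactness hypothesis of the mean-value theorem in [16]. For example, in Lemma 3 the Hessian of $q$ is positive definite on $(\nabla q)^\perp$. Hence $e^{\Lambda q}$ is convex on $\Omega$ for large $\Lambda$, and its tangent planes give a smooth generator of $q$ indexed by $\Omega$.

## 6. Necessary condition for a series

By (2), an obstruction to series is a function with a small integral over every convex set. In this section, we construct one from a periodic array of small parabolic waves.

Let $1/\varepsilon\ge2$ be an integer and put $R=\varepsilon^{-3}$. Divide $[0,1)^d$ into cubes of side $\varepsilon$, called cells. In the cell with center $c$, put $z=z(x')=(x'-c)/\varepsilon$. Fix nonzero real functions $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ and $\zeta\in C_c^\infty((0,1))$, and set
$$h_R(x',y)=\zeta(y)\chi(z)\exp\big(iR(y-\tfrac\varepsilon2|z|^2)\big).$$
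We extend $h_R$ by zero. Its $L^2$ norm is a positive constant, and its derivatives of order $j\le2$ are $O(R^j)$. The level surfaces of its phase have slope $z$. The next lemma limits how well a convex graph can follow them.

**Lemma 4.** *Let $\gamma$ be a smooth convex or concave function on an open convex set $U\subset\mathbb R^d$. For $\varepsilon\le\alpha\le2$, let $E_\alpha=\{x'\in U\cap[0,1)^d:|\nabla\gamma-z|\le\alpha\}$. Then*
$$|E_\alpha|\lesssim\alpha^d,\qquad\int_{E_\alpha}|\Delta\gamma|\lesssim\alpha^{d-1}.$$

*Proof.* We use Minty's parametrization [11]. Put $T(x')=x'\pm\nabla\gamma(x')$, with the plus sign in the convex case. By monotonicity,
$$|T(x')-T(\tilde x')|^2\ge|x'-\tilde x'|^2+|\nabla\gamma(x')-\nabla\gamma(\tilde x')|^2 .$$
The set $T(E_\alpha)$ lies in a fixed ball, so it is covered by $O(\varepsilon^{-d})$ cubes of side $\varepsilon$. The preimage of each cube meets boundedly many cells. Thus $E_\alpha$ splits into $O(\varepsilon^{-d})$ pieces, each inside one cell, on which $\nabla\gamma$ has oscillation $O(\varepsilon)$.

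On one piece, $z$ has oscillation $O(\alpha)$. The piece therefore lies in a cube of side $O(\alpha\varepsilon)$, which proves the first estimate. On each line parallel to the $i$th axis, $\partial_i\gamma$ is monotone, so the integral of $|\partial_i^2\gamma|$ over the part of the line in the piece is $O(\varepsilon)$. By Fubini's theorem, the piece contributes $O(\varepsilon(\alpha\varepsilon)^{d-1})$ to $\int|\Delta\gamma|$. Summing proves the second estimate. ∎

**Lemma 5.** *We have $\operatorname{disc}(h_R)\lesssim\delta_n(R)$, where*
$$\delta_n(R)=\begin{cases}R^{-(n+2)/3},&n=2,3,\\ R^{-2}\log R,&n=4,\\ R^{-2},&n\ge5.\end{cases}$$

*Proof.* By approximation, it suffices to estimate $\int_Ch_R$ for smooth convex bodies $C$ of positive curvature in a fixed ball. Let $U$ be the projection of $\operatorname{int}C$ to $\mathbb R^d$. Over $U$, the body lies between a convex graph $\gamma_-$ and a concave graph $\gamma_+$, whose gradients tend to infinity at $\partial U$.

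With $\tilde\zeta=-i\zeta+\zeta'/R$, we have $\zeta e^{iRy}=R^{-1}\partial_y(\tilde\zeta e^{iRy})+O(R^{-2})$. Integration in $y$ gives
$$\int_Ch_R=R^{-1}\big(I(\gamma_+)-I(\gamma_-)\big)+O(R^{-2}),\tag{4}$$
where
$$I(\gamma)=\int\tilde\zeta(\gamma)\chi(z)e^{i\Theta}dx',\qquad\Theta=R(\gamma-\tfrac\varepsilon2|z|^2).$$
All integrals in $x'$ are over $U\cap[0,1)^d$.

We treat $p=\nabla\gamma$ as an independent variable in amplitudes $a(z,p)$. Put $v=p-z$ and $\tau=\min\{|v|,1\}$, so that $\nabla\Theta=Rv$. Say that a smooth amplitude has *order $N$* if it is supported in $\{z\in\operatorname{supp}\chi,\ |v|\ge\varepsilon\}$ and
$$|\partial_z^\kappa\partial_p^\lambda a|\lesssim(\varepsilon/\tau)^{2N}\tau^{-|\kappa|}|v|^{-|\lambda|}$$
for all multi-indices $\kappa,\lambda$. Define
$$W_a=\frac{a\,v}{iR|v|^2},\qquad La=-\varepsilon^{-1}\operatorname{div}_zW_a .$$
Since $(\varepsilon R)^{-1}=\varepsilon^2$, the operator $L$ raises the order by one. For $N\ge0$, we also have $|W_a|\lesssim R^{-1}|v|^{-1}$ and $|\partial_pW_a|\lesssim R^{-1}|v|^{-2}$.

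After substituting $p=\nabla\gamma(x')$, the chain rule gives
$$\operatorname{div}\big(W_a\tilde\zeta(\gamma)e^{i\Theta}\big)=\Big[\big(a-La+\operatorname{tr}(\partial_pW_a\,\nabla^2\gamma)\big)\tilde\zeta(\gamma)+\tilde\zeta'(\gamma)\langle p,W_a\rangle\Big]e^{i\Theta}.$$
We integrate this identity over an exhaustion of $U$ by convex sets. No boundary term remains, because $W_a$ vanishes near the cell boundaries and tends to zero at $\partial U$. The Hessian is semidefinite, so $|\nabla^2\gamma|\lesssim|\Delta\gamma|$. Also $|p|/|v|\lesssim1+|v|^{-2}$. Therefore
$$\Big|\int(a-La)\tilde\zeta(\gamma)e^{i\Theta}\Big|\lesssim R^{-1}(1+J),\qquad J=\int_{|v|\ge\varepsilon}\frac{1+|\Delta\gamma|}{|v|^2}.\tag{5}$$

On a convex or concave graph, $H\,d\sigma\ge|\Delta\gamma|(1+|p|^2)^{-1}dx'$. So the part of $J$ with $|v|\ge1$ is bounded. Applying Lemma 4 to the rest, we get
$$J\lesssim\sum_\alpha\alpha^{d-3},$$
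where $\alpha$ runs over the numbers $2^j\varepsilon\le2$, $j\ge0$.

Choose a smooth $b$ equal to $1$ on the unit ball and supported in the ball of radius $2$. The amplitude $a_0=\chi(z)(1-b(v/\varepsilon))$ has order $0$. By Lemma 4, replacing $\chi$ by $a_0$ changes $I(\gamma)$ by $O(\varepsilon^d)$. Apply (5) to $a_0,La_0,\dots,L^{d-1}a_0$. By Lemma 4 again, the remainder satisfies
$$\int|L^da_0|\lesssim\varepsilon^{2d}+\sum_\alpha(\varepsilon/\alpha)^{2d}\alpha^d\lesssim\varepsilon^d .$$
Hence
$$|I(\gamma)|\lesssim\varepsilon^d+\varepsilon^3\sum_\alpha\alpha^{d-3}.$$
This is $O(\varepsilon^d)$ for $d\le2$, $O(\varepsilon^3\log R)$ for $d=3$, and $O(\varepsilon^3)$ for $d\ge4$. The lemma now follows from (4). ∎

**Theorem 5.** *The following statements hold.*

*(i) For $n\ge5$ and any modulus $\omega$, we have $C^{1,\omega}\subset\mathcal S$ if and only if $\omega(t)=O(t)$ as $t\to0$.*

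*(ii) For $n=4$, we have $C^{1,\omega}\not\subset\mathcal S$ whenever $\omega(t)/(t\log(1/t))\to\infty$ as $t\to0$. In particular, $C^s\not\subset\mathcal S$ for $1<s<2$.*

*(iii) For $n=2,3$, we have $C^s\not\subset\mathcal S$ for $1<s<(n+2)/3$.*

*Proof.* Sufficiency in (i) is Theorem 1. Suppose that $C^{1,\omega}\subset\mathcal S$. By (2) and Lemma 5, the functionals $f\mapsto\delta_n(R)^{-1}\int fh_R$ are pointwise bounded on $C^{1,\omega}$. By the Banach–Steinhaus theorem, they are uniformly bounded.

By (1), the real and imaginary parts of $h_R$ have $C^{1,\omega}$ norm $\lesssim R/\omega(1/R)$. Testing on these two functions gives
$$1\lesssim\|h_R\|_{L^2}^2\lesssim\frac{R\,\delta_n(R)}{\omega(1/R)} .$$
Letting $R\to\infty$ proves all three statements. For (i), recall that $\omega(t)/t$ is monotone. ∎

The same functions show that the order of smoothness in the Koksma–Hlawka inequality for convex sets [12] is optimal for $n\ge4$. Let $W_1$ denote the Wasserstein distance.

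**Corollary 2.** *For probability measures $\mu_1,\mu_2$ on $\Omega$,*
$$\Big|\int f\,d(\mu_1-\mu_2)\Big|\lesssim\|f\|_{C^{1,1}}\operatorname{disc}(\mu_1-\mu_2),\qquad W_1(\mu_1,\mu_2)\lesssim\operatorname{disc}(\mu_1-\mu_2)^{1/2}.$$
*If $n\ge4$, then $C^{1,1}$ cannot be replaced by $C^s$ with $s<2$, and the exponent $1/2$ cannot be increased.*

*Proof.* The first inequality follows from Theorem 1. Mollifying a $1$-Lipschitz function at scale $\delta\le1$ then gives $W_1\lesssim\delta+\delta^{-1}\operatorname{disc}(\mu_1-\mu_2)$, which yields the second.

For optimality, let $g$ be whichever of $\operatorname{Re}h_R$ and $\operatorname{Im}h_R$ has the larger $L^2$ norm. Take the densities $1+c(g-\int g)$ and $1$, with $c>0$ small and fixed. Since $|\int g|\le\operatorname{disc}(h_R)$, their difference has discrepancy $O(R^{-2}\log R)$, and $\int g\,d(\mu_1-\mu_2)\gtrsim1$ for large $R$. On the other hand, $\|g\|_{C^s}\lesssim R^s$ and $\|\nabla g\|_\infty\lesssim R$. In particular, $W_1\gtrsim R^{-1}$. ∎

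## 7. Series for random functions

The functions $h_R$ are highly structured. In this section, we show that random functions can need less smoothness, and we find their threshold in every dimension.

Let $(e_j)$ be the real trigonometric orthonormal basis of $L^2(\Omega)$, with the constant omitted, and let $\pm\xi_j\in2\pi\mathbb Z^n$ be the frequencies of $e_j$. For independent standard Gaussian variables $g_j$ and $s>0$, the periodic fractional Gaussian field is
$$F_s=\sum_j|\xi_j|^{-s-n/2}g_je_j .$$

We use two standard results.

- Let $T$ be a centered Gaussian trigonometric polynomial of degree $O(R)$, $R\ge2$, with pointwise variance at most $v^2$. Then $\|T\|_\infty\lesssim v\sqrt{\log R}$, both in expectation and with probability at least $1-R^{-N}$ for any fixed $N$; see [8]. In particular, $F_s$ almost surely has every Hölder order below $s$.
- The nonempty compact convex subsets of $\Omega$ have a Hausdorff $\delta$-net $\mathcal N_\delta$ with $\log|\mathcal N_\delta|\lesssim\delta^{-d/2}$ (Bronshtein [2]).

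**Theorem 6.** *Let $n\ge2$ and $s_n=\min\{2,(n+3)/4\}$. If $s>s_n$, then $F_s\in\mathcal S^1$ almost surely. If $0<s<s_n$, then $F_s\notin\mathcal S$ almost surely.*

*Proof.* Case 1: $s>s_n$.

If $s>2$, apply Theorem 1. Otherwise $s>(n+3)/4$. The support of each multiplier (3) contains $O(R^{(n+1)/2})$ lattice points. The corresponding piece of $F_s$ therefore has variance $O(R^{-2s-d/2})$. By a union bound and the Borel–Cantelli lemma, almost surely
$$A_R(F_s)\lesssim R^{-s-d/4}\sqrt{\log R}$$
for all large dyadic $R$. Since $(n+1)/2-d/4=(n+3)/4$, Theorem 4 applies.

Case 2: $s<s_n$.

Put $Z_R=\sum_{R\le|\xi_j|<2R}g_je_j$, and let $\Pi_R$ be the orthogonal projection onto these frequencies. The variance of $\int uZ_R$ is $\|\Pi_Ru\|_{L^2}^2$. We claim that compact convex sets $C,C'\subset\Omega$ at Hausdorff distance at most $\delta\le 3/R$ satisfy
$$\|\Pi_R1_C\|_{L^2}^2\lesssim R^{-1},\qquad\|\Pi_R(1_C-1_{C'})\|_{L^2}^2\lesssim R\delta^2 .\tag{6}$$

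For the first bound, translating $C$ by $1/R$ along a coordinate axis changes $1_C$ by $O(1/R)$ in squared $L^2$ norm. Now use Parseval's identity and $\sum_l|e^{i\xi_l/R}-1|^2\gtrsim1$ for vectors $\xi$ with $R\le|\xi|<2R$.

For the second, the set $E=C\triangle C'$ lies in the outer $\delta$-collars of $C$ and $C'$. Steiner's formula gives $|E|\lesssim\delta$. Applied to the intersections of $C$ and $C'$ with balls of radius $4/R$, it also shows that $E$ has measure $O(\delta R^{-d})$ in each ball of radius $1/R$. Let $K_R$ be the periodic heat kernel at time $R^{-2}$. Its Fourier coefficients are bounded below at the frequencies of $\Pi_R$, so
$$\|\Pi_R(1_C-1_{C'})\|_{L^2}^2\lesssim\|K_R*1_E\|_{L^2}^2\le\|K_R*1_E\|_\infty|E|\lesssim R\delta\cdot\delta .$$
This proves (6).

We now use chaining, as in Dudley [4]. Approximate each convex set successively in the nets $\mathcal N_\delta$, for dyadic $\delta$ from $R^{-1}$ down to $R^{-2}$. The expected maximum modulus of $N$ centered Gaussian variables with variance at most $v^2$ is $O(v\sqrt{\log 2N})$. By (6),
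$$\mathbb E\operatorname{disc}(Z_R)\lesssim R^{-1/2+d/4}+\sum_{R^{-2}\le\delta\le R^{-1}}\sqrt R\,\delta^{1-d/4}+R^{-2}\,\mathbb E\|Z_R\|_\infty\lesssim R^{n/2-s_n}\log R .$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely $\operatorname{disc}(Z_R)\lesssim R^{n/2-s_n}\log^3R$ for all large dyadic $R$. Chebyshev's inequality similarly gives, almost surely for all large dyadic $R$,
$$\int_\Omega F_sZ_R=\sum_{R\le|\xi_j|<2R}|\xi_j|^{-s-n/2}g_j^2\gtrsim R^{n/2-s}.$$
Since $s<s_n$, these two estimates are incompatible with (2). Hence $F_s\notin\mathcal S$. ∎

**Remark 3.** For $n=2,3,4$, the thresholds in Theorem 6 are $5/4$, $3/2$ and $7/4$. By Theorem 5, each is strictly smaller than the threshold for the whole Hölder class. The latter equals $2$ for $n\ge4$. For $n=2$ and $n=3$, we have shown only that it lies in $[4/3,3/2]$ and $[5/3,2]$, respectively. We also leave the endpoint $s=s_n$ of Theorem 6 undecided.
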